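\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Gated and Stopped Q-MINO: The Exact Stationarity Neighborhood\\
under Bounded Gradient Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization-Aware Training (QAT) relies on surrogate gradients with a persistent mismatch $\delta$. The minimal-norm bundle method Q-MINO was claimed to approach the points whose stationarity residual is at most $C\delta$, for a constant $C>\sqrt{12}$. We show that this claim fails for every $C$, and we prove a stronger one after adding a gate and a momentum schedule. For every $C>2$, the gated iterates have finite expected length and converge almost surely to one point of residual at most $C\delta$, with no Kurdyka--\L ojasiewicz (KL) or boundedness assumption. No method achieves such convergence with $C\le2$. We then determine the optimal neighborhood at every confidence level. In dimension at least two, the minimax probability of a residual above $C\delta$ is exactly $1-\sqrt{1-C^{-2}}$ for $1\le C\le\sqrt2$, and $1-C/2$ for $\sqrt2\le C\le2$. Q-MINO with one randomized stopping rule approaches this curve for all $C$ at once, in a dimension-free number of steps.
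\end{abstract}

\section{Introduction}

Low-bit networks are commonly trained by evaluating the loss at quantized weights while updating a high-precision copy. A quantizer has no useful derivative, so the backward pass uses a surrogate such as the \textit{straight-through estimator} (STE) \citep{BLC13}. The resulting error is systematic, and neither small steps nor large batches remove it. Given only a bound $\delta$ on this error, an optimizer for a composite objective $\Phi=f+r$ can aim at a neighborhood
\begin{equation}
\U(t)=\{x:S(x)\le t\},\qquad S(x)=\dist(0,\partial\Phi(x)),
\end{equation}
with $t$ proportional to $\delta$. This paper determines the best proportionality constant.

Our starting point is the \textit{quantization-aware minimal-norm optimizer} (Q-MINO) of \citet{Li26}. The main result of that paper, its Theorem 5, asserts under the KL property and for $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ that
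\begin{equation}\label{eq:claim}
\sum_{k}\E\|x_{k+1}-x_k\|^2<\infty
\qquad\text{and}\qquad
\E\dist(x_k,\U(C\delta))\to0 .
\end{equation}
There $C=\sqrt{12/\rho}\,(1+L\eta_0)$, where $\rho\le1$ is an alignment parameter, $L$ is the smoothness constant and $\eta_k$ are the step sizes. The proof omits the persistent bias and variance from a tracking recursion, and later passes from a lower limit to a limit. The second assertion of \eqref{eq:claim} is in fact false (Proposition~\ref{prop:counter}), so a stronger theorem requires a change to the method.

\subsection{Optimization under Gradient Mismatch}

Three kinds of guarantee are available for non-convex problems with bounded gradient bias.

The first concerns the last iterate. For analytic $f$ and bounded iterates, \citet{TD17} bound the asymptotic gradient norm of biased SGD by $\mathcal O(\delta^{1/2})$. For semialgebraic objectives, \citet{BLMP24} show that inexact subgradient iterates eventually stay within a power of $\delta$ of the critical set. In both results the constants depend on the objective, and the iterates need not converge.

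The second concerns a randomly selected iterate, a device of \citet{GL13}. For $r=0$, \citet{AS20} obtain $\E S^2\le\delta^2+o(1)$, and show that SGD cannot improve on this floor. By Markov's inequality, $\Prob(S>C\delta)\le C^{-2}+o(1)$. See also \citet{SB26} for recent work on the limits of biased derivative information.

The third uses a threshold. \citet{SKP22} stop inexact gradient descent when the observed gradient falls below a multiple of $\delta$, and bound the distance traveled. Without noise, a threshold just above $\delta$ gives a residual just above $2\delta$ by an elementary argument. \citet{AA22} use dry friction, a soft threshold on velocities, to obtain deterministic trajectories of finite length. Our gate adapts these two ideas to a stochastic proximal bundle method.

Between $\delta$ and $2\delta$, these arguments give the failure probability $C^{-2}$. We show that the optimal value is strictly smaller, and we compute it. To our knowledge, this exact curve, the stopping rule that attains it, and the matching lower bound are new.

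\subsection{Outline \& Summary of Contributions}

Section 2 describes the two variants of Q-MINO. Section 3 states their guarantees and the lower bounds. Section 4 gives counterexamples for the original method and compares the radii numerically. Section 5 discusses limitations. Our contributions are the following:
\begin{itemize}
\item \textbf{Finite Length without KL:} Gated Q-MINO satisfies \eqref{eq:claim} for any prescribed $C>2$. Square-summability improves to summability, and attraction to a set improves to almost sure and $L^1$ convergence to a point (Theorem~\ref{thm:gate}).
\item \textbf{An Optimal Stopping Rule:} Stopped Q-MINO returns a point whose residual obeys an explicit tail bound $p(C)$, up to any tolerance, for all $C$ simultaneously (Theorem~\ref{thm:stop}).
\item \textbf{Matching Lower Bounds:} Neither the range $C>2$ nor any value $p(C)$ can be improved, even by randomized methods with arbitrarily many noiseless queries to analytic objectives (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
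\end{itemize}

\section{Gated and Stopped Q-MINO}

We minimize the surrogate objective $\Phi=f+r$ on $\R^d$, with $f$ smooth and $r$ convex. The quantizer is $Q$, and $\hat g_k$ is the stochastic surrogate gradient at $x_k$.

\subsection{Temporal Bundle \& Trial Step}

Q-MINO forms an exponential moving average (EMA) and combines its last $m$ values:
\begin{equation}\label{eq:bundle}
\bar g_k=\beta_k\bar g_{k-1}+(1-\beta_k)\hat g_k,\quad \bar g_{-1}=0,
\qquad d_k=\sum_{j\in\mathcal I_k}\alpha_{k,j}\bar g_j .
\end{equation}
Here $\mathcal I_k=\{j\ge0:k-m<j\le k\}$ and $\alpha_k$ is a probability vector. \citet{Li26} computes $\alpha_k$ by $T_{\rm FW}\ge1$ Frank--Wolfe steps, of sizes $2/(t+2)$ for $t=0,1,\dots$, applied on the simplex to
\begin{equation}\label{eq:sub}
\min_\alpha\ \frac12\Big\|\sum_j\alpha_j\bar g_j\Big\|^2
+\lambda\sum_j\alpha_j\frac{\|Q(x_j)-Q(x_k)\|^2}{\|Q(x_k)\|^2+\epsilon_z}
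\quad\text{s.t.}\quad
\Big\langle\sum_j\alpha_j\bar g_j,\bar g_k\Big\rangle\ge\rho\|\bar g_k\|^2 .
\end{equation}
Our upper bounds allow any measurable choice of probability vector based on the data observed so far. Define the trial point, the composite step and its norm by
\begin{equation}\label{eq:trial}
y_k=\prox_{\eta_kr}(x_k-\eta_kd_k),\qquad
\Delta_k=\frac{x_k-y_k}{\eta_k},\qquad a_k=\|\Delta_k\| .
\end{equation}
The original method keeps $\beta_k$ fixed and sets $x_{k+1}=y_k$. We use deterministic parameters with
\begin{equation}\label{eq:couple}
\beta_k=1-c\eta_k,\qquad 0<c\eta_k\le\frac1{2m^2},
\end{equation}
for a constant $c>0$. Tying the averaging weight to the step size is a known technique \citep{Rus87,GRS24}. Any positive square-summable step sequence meets the cap after finitely many terms are reduced.

\subsection{Descent Gate \& Randomized Stopping}

To first order, and ignoring noise, a trial step increases $\Phi$ by at most $\eta_ka_k(\delta-a_k)_+$. The \textit{gate} accepts a step only if $a_k>\tau$, for a fixed $\tau>\delta$, which rules out this ascent. The \textit{stopping rule} accepts every step, and then halts with probability proportional to the possible ascent plus a small constant. Its weight function is
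\begin{equation}
w(a)=a(\delta-a)_++\eps^2\delta^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Gated and Stopped Q-MINO}
\begin{algorithmic}[1]
\Require $x_0$, bundle capacity $m$, parameters satisfying \eqref{eq:couple}; $\tau$ (gated) or $\delta,\eps,B$ (stopped)
\For{$k=0,1,2,\dots$}
\State Obtain $\hat g_k$, and compute $d_k$, $y_k$, $a_k$ from \eqref{eq:bundle}--\eqref{eq:trial}
\State \textbf{Gated:} set $x_{k+1}\gets y_k$ if $a_k>\tau$, and $x_{k+1}\gets x_k$ otherwise
\State \textbf{Stopped:} set $x_{k+1}\gets y_k$; with probability $\eta_kw(a_k)/B$, set $N\gets k+1$ and \Return $x_N$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Assumptions \& Mathematical Preliminaries}

Let $\F_k$ be the history before $\hat g_k$ is drawn. Each stopping decision uses a fresh uniform random variable. An \textit{instance} consists of $f$, $r$, a deterministic $x_0\in\operatorname{dom}r$, and an oracle, subject to the following assumptions.
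\begin{itemize}
\item \textbf{Smoothness:} $\nabla f$ is $L$-Lipschitz on $\R^d$, with $L>0$.
\item \textbf{Mismatch \& Variance:} $\hat g_k=\nabla f(x_k)+e_k+\xi_k$, where $e_k$ is $\F_k$-measurable and
\[
\|e_k\|\le\delta,\qquad \E[\xi_k\mid\F_k]=0,\qquad \E[\|\xi_k\|^2\mid\F_k]\le\sigma^2 .
\]
\item \textbf{Convex Regularizer:} $r$ is proper, lower semicontinuous and convex.
\item \textbf{Lower Boundedness:} $\Phi\ge\Phi^*>-\infty$.
\end{itemize}
These are the assumptions used in the proofs of \citet{Li26}. The main text of that paper places the oracle bounds on $\bar g_k$ instead of $\hat g_k$. The two readings agree for $\beta=0$, a case our counterexamples include.

Write $F_0=\Phi(x_0)-\Phi^*$ and $\Gamma=\|\nabla f(x_0)\|$. Since $\partial\Phi=\nabla f+\partial r$ has a closed graph, $S$ is lower semicontinuous. A \textit{method} is any measurable, possibly randomized procedure that accesses $f$ only through the oracle, at points of its choice. It emits outputs $\hat x_1,\hat x_2,\dots$, each after almost surely finitely many queries. It may know $r$, $x_0$, $\delta$, and upper bounds on $L,\sigma,F_0,\Gamma$.

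\begin{definition}[Tail Profile]
The continuous nonincreasing function $p:[0,\infty)\to[0,1]$ is
\begin{equation}
p(C)=\begin{cases}
1,&0\le C\le1,\\
1-\sqrt{1-C^{-2}},&1\le C\le\sqrt2,\\
1-C/2,&\sqrt2\le C\le2,\\
0,&C\ge2 .
\end{cases}
\end{equation}
\end{definition}

\subsection{Theoretical/Convergence Results}

We state three lemmas and then the main theorems. All proofs are in Appendix A. The first lemma extends the usual momentum estimate \citep[cf.][Lemma 1]{GRS24} to biased gradients and adaptively weighted bundles. It keeps the coefficient of $\delta$ equal to one, which the exact constants require.

\begin{lemma}[Bundle Tracking]\label{lem:track}
Assume \eqref{eq:couple}. For either variant there are $\zeta_k\ge0$, determined by $\F_k$ and $\hat g_k$, such that $\|d_k-\nabla f(x_k)\|\le\delta+\zeta_k$ and the following holds. For a bounded stopping time $T$, put
\[
A_T=\E\sum_{k<T}\frac{\|x_{k+1}-x_k\|^2}{\eta_k},\qquad Z_T=\E\sum_{k<T}\eta_k\zeta_k^2 .
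\]
Then $A_T<\infty$ and
\begin{equation}
Z_T\le\frac{3L^2}{c^2}A_T+\frac{3\Gamma^2}{c}+6c\sigma^2\,\E\sum_{k<T}\eta_k^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Composite Descent]\label{lem:desc}
The vector $v_k=\nabla f(x_k)+\Delta_k-d_k$ satisfies
\[
\|v_k-\Delta_k\|\le\delta+\zeta_k,\qquad S(y_k)\le\|v_k\|+L\eta_ka_k,
\]
and
\begin{equation}\label{eq:desc}
\Phi(x_k)-\Phi(y_k)\ \ge\ \eta_k\langle v_k,\Delta_k\rangle-\tfrac L2\eta_k^2a_k^2
\ \ge\ \eta_k\Big[\big(1-\tfrac{L\eta_k}2\big)a_k^2-(\delta+\zeta_k)a_k\Big].
\end{equation}
\end{lemma}

The profile $p$ comes from the next inequality. It compares the possible ascent with the decrease that a large true gradient forces.

\begin{lemma}[Ascent Inequality]\label{lem:geom}
Let $\delta>0$, $\|v-u\|\le\delta$, $a=\|u\|$, and $R=\langle v,u\rangle+a(\delta-a)_+$. Then $R\ge0$. If also $\|v\|>C\delta$ for some $C\ge1$, then
\begin{equation}
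R\ge(C-1)\delta^2\qquad\text{and}\qquad a(\delta-a)_+\le p(C)\,R .
\end{equation}
\end{lemma}

\begin{theorem}[Finite Length and Convergence without the KL Property]\label{thm:gate}
Let $\tau>\delta\ge0$, $\theta=1-\delta/\tau$, and $c\ge4L/\theta$. Assume \eqref{eq:couple}, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, and put
\[
M=\frac{2F_0}{\theta}+\frac1{\theta^2}\Big(\frac{6\Gamma^2}{c}+12c\sigma^2\sum_k\eta_k^2\Big).
\]
On every instance, Gated Q-MINO satisfies:
\begin{enumerate}
\item \textbf{Finite Length:} $\sum_k\E\|x_{k+1}-x_k\|\le M/\tau$ and $\sum_k\E\|x_{k+1}-x_k\|^2\le M\max_k\eta_k$.
\item \textbf{Convergence to a Point:} $x_k\to x_\infty$ almost surely and in $L^1$, and $S(x_\infty)\le\tau+\delta$ almost surely.
\end{enumerate}
In particular, for $\delta>0$ and any $C>2$, the choice $\tau=(C-1)\delta$ gives \eqref{eq:claim}.
\end{theorem}

\begin{theorem}[Neighborhood Attainment at Every Confidence Level]\label{thm:stop}
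Let $\delta>0$, $0<\eps\le\frac12$, and $D\ge F_0+(\Gamma^2+\delta^2)/L$. Run Stopped Q-MINO with the constant parameters
\[
B=\frac D\eps,\qquad c=\frac{12L}{\eps^3},\qquad
1-\beta=c\eta=\min\Big\{\frac1{2m^2},\frac{\eps^6\delta^2}{24\sigma^2}\Big\},
\]
where the second entry is $+\infty$ if $\sigma=0$. Then:
\begin{enumerate}
\item \textbf{Tail Bound:} For every $C\ge0$,
\begin{equation}
\Prob\big(S(x_N)>(C+2\eps)\delta\big)\le p(C)+6\eps .
\end{equation}
\item \textbf{Dimension-Free Cost:}
$\displaystyle \E N\le\frac{24LD}{\eps^6\delta^2}\max\Big\{m^2,\frac{12\sigma^2}{\eps^6\delta^2}\Big\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bounds for All Methods]\label{thm:lower}
Fix $d\ge2$, $L,\delta,\eps>0$, $0\le C<2$, and any method. Each of the following occurs on some instance with $r=0$, $\sigma=0$, and $f$ bounded and real analytic.
\begin{enumerate}
\item \textbf{Tail:} $\limsup_n\Prob(S(\hat x_n)>C\delta)\ge p(C)-\eps$. The same bound can instead be enforced at any prescribed $n$.
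\item \textbf{Distance:} $\limsup_n\E\dist(\hat x_n,\U(C\delta))>0$.
\item \textbf{Endpoint:} With positive probability, $\hat x_n$ does not converge to a point of $\U(2\delta)$.
\end{enumerate}
\end{theorem}

Thus, for $\delta>0$, almost sure convergence to a point of $\U(C\delta)$ can be guaranteed if and only if $C>2$. Analytic functions have the KL property, so assuming it would not help.

\begin{corollary}[Exact Minimax Law]\label{cor:minimax}
For $d\ge2$, $\delta>0$ and every $C\ge0$,
\begin{equation}
\min_{\text{methods}}\ \sup_{\text{instances}}\ \limsup_{n\to\infty}\Prob\big(S(\hat x_n)>C\delta\big)=p(C).
\end{equation}
One restarted version of Stopped Q-MINO attains the minimum for all $C$, without knowing $L,\sigma,F_0$ or $\Gamma$. It also satisfies $\limsup_nS(\hat x_n)\le2\delta$ almost surely.
\end{corollary}

\section{Synthetic Examples \& Numerical Comparison}

\subsection{Failure of the Original Guarantee}

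The following one-dimensional examples show why the original method has to change.

\begin{proposition}[Three Obstructions]\label{prop:counter}
Let $C,L>0$, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.
\begin{enumerate}
\item \textbf{Mismatch Alone:} For every $\delta>0$ there is a noiseless instance, with $r=0$ and $f$ a trigonometric polynomial, on which ungated Q-MINO has $\limsup_k\dist(x_k,\U(C\delta))>0$. This holds for all hyperparameters and all schedules $\beta_k\in[0,1)$.
\item \textbf{Noise Alone:} Let $m\ge2$, $\rho<1$, $\sigma>0$ and $\beta_k\equiv\beta\in[0,1)$, and let $Q$ be constant near $x_0$. There is an instance with $\delta=0$ and $\Phi$ a strongly convex quadratic on which the original Q-MINO has $\liminf_k\E S(x_k)\ge(1-\beta)\sigma/2$.
\item \textbf{Unknown Mismatch:} Consider a deterministic method for $r=0$ that uses only $x_0$, $L$ and the oracle answers at its iterates. It cannot satisfy \eqref{eq:claim} for all $\delta>0$ and all noiseless instances.
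\end{enumerate}
\end{proposition}

\subsection{Attainable Radii}

Inverting $p$, the optimal radius at failure probability $q$ is $2(1-q)\delta$ for $q\le1-1/\sqrt2$, and $\delta/\sqrt{q(2-q)}$ for $1-1/\sqrt2\le q<1$. Table~\ref{tab} compares it with the better of the two bounds $q^{-1/2}\delta$ and $2\delta$ from \S1.1.

\begin{table}[ht]
\centering
\caption{Limiting residual radius, in units of $\delta$}\label{tab}
\begin{tabular}{lcccc}
\hline
\textbf{Failure probability} & $1/2$ & $1/3$ & $1/4$ & $1/10$\\ \hline
Random-iterate or threshold bound & 1.414 & 1.732 & 2.000 & 2.000\\
Stopped Q-MINO (optimal) & 1.155 & 1.342 & 1.500 & 1.800\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

Under bounded mismatch, the attainable neighborhood depends only on $\delta$ and the required confidence. Its radius grows from $\delta$ to $2\delta$ as the confidence grows from zero to one.

\subsection{Practical Guidelines \& Hyperparameter Sensitivity}
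\begin{itemize}
\item \textbf{Choice of Variant:} The gate suits runs whose latent weights must settle. The stopping rule gives a smaller residual when some failure probability is acceptable.
\item \textbf{Bundle Parameters:} The guarantees do not depend on $\rho$, $\lambda$ or $T_{\rm FW}$, and $m$ only restricts the step size. With $m=1$ they cover proximal SGD with momentum.
\end{itemize}

\subsection{Limitations \& Algorithmic Overhead}
\begin{itemize}
\item \textbf{Inputs and Cost:} Both variants need an upper bound $\delta$ on the mismatch and one extra norm per step. We have not optimized the powers of $\eps$, and we report no training experiments.
\item \textbf{Oracle Model:} As in \citet{Li26}, stationarity refers to the surrogate $\Phi$. Function values, or further structure of a particular STE, may allow smaller residuals.
\item \textbf{Coercivity:} The instances of Theorem~\ref{thm:lower} are not coercive. The bound at a prescribed output extends to coercive objectives, as shown at the end of its proof. We do not claim this for the asymptotic statements.
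\end{itemize}

\subsection{Future Work}
We leave open the optimal dependence on $\eps$ in Theorem~\ref{thm:stop}, and the optimal tail profile when $\delta$ is unknown.

\subsection*{AI Use Statement}
The results and text of this paper were produced by an AI system. The proofs have not been independently refereed.

\appendix
\section{Proofs of Theoretical/Convergence Results}

\begin{proof}
\textbf{Lemma~\ref{lem:track} (Bundle Tracking):}
The maps $\nabla f$ and $\prox_{\eta_kr}$ are Lipschitz, and $d_k$ is a convex combination of finitely many $\bar g_j$. By induction, all iterates and averages are square integrable. Hence $A_T<\infty$.

Put $\gamma_k=c\eta_k\le\frac12$. Split $\bar g_k=h_k+\bar e_k$, where $h_{-1}=\bar e_{-1}=0$ and
\[
h_k=(1-\gamma_k)h_{k-1}+\gamma_k(\nabla f(x_k)+\xi_k),\qquad
\bar e_k=(1-\gamma_k)\bar e_{k-1}+\gamma_ke_k .
\]
Then $\|\bar e_k\|\le\delta$. The vector $u_k=h_{k-1}-\nabla f(x_k)$ is $\F_k$-measurable, with $\|u_0\|=\Gamma$ and $h_k-h_{k-1}=\gamma_k(\xi_k-u_k)$. Define
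\[
\zeta_k=\|u_k\|+\sum_{j\in\mathcal I_k}\gamma_j\|\xi_j-u_j\| .
\]
For $j\in\mathcal I_k$ we have $\|h_j-\nabla f(x_k)\|\le\|u_k\|+\|h_j-h_{k-1}\|\le\zeta_k$. So every $\bar g_j$ in the bundle, and therefore $d_k$, lies within $\delta+\zeta_k$ of $\nabla f(x_k)$.

Next,
\[
u_{k+1}=\big[(1-\gamma_k)u_k+\gamma_k\xi_k\big]+\big[\nabla f(x_k)-\nabla f(x_{k+1})\big].
\]
Apply $\|y+z\|^2\le\|y\|^2/(1-\gamma_k)+\|z\|^2/\gamma_k$ to the two brackets, and then condition on $\F_k$:
\[
\E[\|u_{k+1}\|^2\mid\F_k]\le(1-\gamma_k)\|u_k\|^2+2\gamma_k^2\sigma^2
+\frac{L^2}{\gamma_k}\E[\|x_{k+1}-x_k\|^2\mid\F_k].
\]
Let $U=\E\sum_{k<T}\eta_k\|u_k\|^2$ and $V=\sigma^2\E\sum_{k<T}\eta_k^2$. Multiply by the indicator of $\{k<T\}\in\F_k$, take expectations and telescope. This gives
\begin{equation}\label{eq:U}
U\le\Gamma^2/c+2cV+(L/c)^2A_T .
\end{equation}
Finally, $\zeta_k^2\le2\|u_k\|^2+2m\sum_{j\in\mathcal I_k}\gamma_j^2\|\xi_j-u_j\|^2$. Each index $j$ belongs to at most $m$ bundles, and $2m^2\eta_k\le1/c$. Hence
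\[
Z_T\le2U+\frac1c\,\E\sum_{j<T}\gamma_j^2\big(\sigma^2+\|u_j\|^2\big)\le\frac52U+cV .
\]
Substituting \eqref{eq:U} proves the lemma.
\end{proof}

\begin{proof}
\textbf{Lemma~\ref{lem:desc} (Composite Descent):}
The first bound is Lemma~\ref{lem:track}, because $v_k-\Delta_k=\nabla f(x_k)-d_k$. Optimality of the proximal step gives $\Delta_k-d_k\in\partial r(y_k)$. Thus $v_k+\nabla f(y_k)-\nabla f(x_k)\in\partial\Phi(y_k)$, which bounds $S(y_k)$. By convexity and smoothness,
\[
r(x_k)-r(y_k)\ge\eta_k\langle\Delta_k-d_k,\Delta_k\rangle,\qquad
f(x_k)-f(y_k)\ge\eta_k\langle\nabla f(x_k),\Delta_k\rangle-\tfrac L2\eta_k^2a_k^2 .
\]
Their sum is the first inequality of \eqref{eq:desc}. The second follows from $\langle v_k,\Delta_k\rangle\ge a_k^2-\|v_k-\Delta_k\|a_k$.
\end{proof}

\begin{proof}
\textbf{Lemma~\ref{lem:geom} (Ascent Inequality):}
By scaling, take $\delta=1$. Since $\langle v,u\rangle\ge a^2-a$, we have $R\ge0$. Suppose $\|v\|>C\ge1$. Then $a>C-1$ and
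\begin{equation}\label{eq:polar}
2\langle v,u\rangle=\|v\|^2+a^2-\|v-u\|^2\ge C^2+a^2-1\ge2(C-1),
\end{equation}
so $R\ge C-1$. The last assertion is trivial if $a\ge1$. Otherwise $C<2$, and $b=1-a$ lies in $(0,2-C)$. By \eqref{eq:polar}, $2R\ge C^2+a^2-1+2ab=C^2-b^2$. With $p=p(C)$, it suffices to show that
\[
P_C(b):=p\,(C^2-b^2)-2b(1-b)=(2-p)b^2-2b+pC^2
\]
is nonnegative. If $C\le\sqrt2$, put $s=\sqrt{1-C^{-2}}$. Then $p=1-s$ and $C^2=1/(1-s^2)$, so
\begin{equation}\label{eq:P1}
P_C(b)=\frac{((1+s)b-1)^2}{1+s}\ge0 .
\end{equation}
If $\sqrt2\le C<2$, then $p=1-C/2$ and
\begin{equation}\label{eq:P2}
P_C(b)=\tfrac12(2-C-b)\big(C^2-(2+C)b\big).
\end{equation}
Both factors are nonnegative, since $b\le2-C$ implies $(2+C)b\le4-C^2\le C^2$.
\end{proof}

\begin{proof}
\textbf{Theorem~\ref{thm:gate} (Finite Length and Convergence):}
We have $L\eta_k\le L/(2c)\le\theta/8$. On an accepted step, $\delta=(1-\theta)\tau\le(1-\theta)a_k$. Using $\zeta_ka_k\le\theta a_k^2/4+\zeta_k^2/\theta$ in \eqref{eq:desc}, we obtain
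\[
\Phi(x_k)-\Phi(x_{k+1})\ge\frac{11\theta}{16}\,\frac{\|x_{k+1}-x_k\|^2}{\eta_k}-\frac{\eta_k\zeta_k^2}{\theta}.
\]
This also holds on rejected steps. Sum over $k<n$ and apply Lemma~\ref{lem:track} with $L/c\le\theta/4$:
\[
\frac{11\theta}{16}A_n\le F_0+\frac{3\theta}{16}A_n
+\frac1\theta\Big(\frac{3\Gamma^2}c+6c\sigma^2\sum_k\eta_k^2\Big).
\]
Hence $A_n\le M$ for all $n$, and Lemma~\ref{lem:track} gives $\sup_nZ_n<\infty$. Every nonzero increment has norm above $\tau\eta_k$, so
\[
\|x_{k+1}-x_k\|\le\frac{\|x_{k+1}-x_k\|^2}{\tau\eta_k}.
\]
Both bounds of part 1 follow, and with them convergence to some $x_\infty$, almost surely and in $L^1$.

Almost surely, the sums $\sum_k\|x_{k+1}-x_k\|^2/\eta_k$ and $\sum_k\eta_k\zeta_k^2$ are finite. An accepted step contributes at least $\tau^2\eta_k$ to the first sum. So the accepted step sizes are summable, and the rejected ones are not. Finiteness of the second sum then yields a subsequence of rejected steps along which $\zeta_k\to0$. Along it, $\|y_k-x_k\|\le\tau\eta_k\to0$, so $y_k\to x_\infty$. By Lemma~\ref{lem:desc},
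\[
S(y_k)\le\tau+\delta+\zeta_k+L\eta_k\tau\longrightarrow\tau+\delta .
\]
Lower semicontinuity gives $S(x_\infty)\le\tau+\delta$. Finally, $\E\dist(x_k,\U(\tau+\delta))\le\E\|x_k-x_\infty\|\to0$.
\end{proof}

\begin{proof}
\textbf{Theorem~\ref{thm:stop} (Neighborhood Attainment):}

\emph{Step 1: the law of the output.}
We have $L\eta\le\eps^3/24$, $\eps^2\delta^2\le w\le\delta^2/2$, and $B\ge\delta^2/L$. The stopping probabilities are thus at most one and bounded away from zero, so $N<\infty$ almost surely. Let $Y_k\ge0$ be determined before the stopping decision of step $k$. Conditioning on the history before each decision gives
\begin{equation}\label{eq:hazard}
\E Y_{N-1}=\frac1B\,\E\sum_{k<N}\eta\,w(a_k)Y_k .
\end{equation}
Taking $Y_k=1$ yields
\begin{equation}\label{eq:budget}
\E\sum_{k<N}\eta\,w(a_k)=B,\qquad \eta\,\E N\le\frac B{\eps^2\delta^2}.
\end{equation}
Inserting the values of $\eta$ and $B$ proves part 2.

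\emph{Step 2: movement and tracking error.}
Let $T=\min\{N,n\}$. By the choice of parameters and \eqref{eq:budget}, each of $3\Gamma^2/c$ and $6c\sigma^2\eta^2\E N$ is at most $\eps^4B/4$. Lemma~\ref{lem:track} therefore gives
\[
Z_T\le\frac{\eps^6}{48}A_T+\frac{\eps^4B}2 .
\]
Use $(\delta+\zeta_k)a_k\le a_k^2/2+\delta^2+\zeta_k^2$ in \eqref{eq:desc} and sum over $k<T$. Since $F_0\le\eps B$,
\[
\Big(\frac12-\frac{\eps^3}{48}\Big)A_T\le F_0+\delta^2\eta\,\E N+Z_T\le\eps B+\frac B{\eps^2}+Z_T .
\]
For $\eps\le\frac12$, these two inequalities imply $0.49A_T\le1.14B/\eps^2$. Letting $n\to\infty$, monotone convergence gives
\begin{equation}\label{eq:AZ}
A:=\E\sum_{k<N}\eta a_k^2\le\frac{3B}{\eps^2},\qquad
Z:=\E\sum_{k<N}\eta\zeta_k^2\le\frac9{16}\eps^4B .
\end{equation}

\emph{Step 3: the main term.}
Let $v_k'$ be the projection of $v_k$ onto the closed ball of center $\Delta_k$ and radius $\delta$. By Lemma~\ref{lem:desc}, $\|v_k-v_k'\|\le\zeta_k$. Put
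\[
R_k=\langle v_k',\Delta_k\rangle+a_k(\delta-a_k)_+ ,
\]
which is nonnegative by Lemma~\ref{lem:geom}. The first inequality of \eqref{eq:desc} gives
\[
\eta R_k\le\Phi(x_k)-\Phi(x_{k+1})+\tfrac L2\eta^2a_k^2+\eta\zeta_ka_k+\eta\,w(a_k).
\]
Sum along each path over $k<N$, and then take expectations. By Cauchy--Schwarz, \eqref{eq:budget} and \eqref{eq:AZ},
\[
\E\sum_{k<N}\eta R_k\le F_0+\frac{L\eta}2A+\sqrt{AZ}+B
\le\Big(\eps+\frac\eps{16}+\frac{\sqrt{27}}4\eps+1\Big)B\le(1+3\eps)B .
\]
Part 1 is trivial for $C<1$, so let $C\ge1$. Apply Lemma~\ref{lem:geom} at the level $C+\eps$. If $\|v_k'\|>(C+\eps)\delta$, it gives $\eps^2\delta^2\le\eps R_k$ and $a_k(\delta-a_k)_+\le p(C)R_k$. Thus, in all cases,
\[
w(a_k)\,\mathbf 1\{\|v_k'\|>(C+\eps)\delta\}\le(p(C)+\eps)R_k .
\]
By \eqref{eq:hazard},
\begin{equation}\label{eq:main}
\Prob\big(\|v_{N-1}'\|>(C+\eps)\delta\big)\le(p(C)+\eps)(1+3\eps)\le p(C)+\tfrac{11}2\eps .
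\end{equation}

\emph{Step 4: the remainder.}
Let $W_k=\zeta_k+L\eta a_k$. Lemma~\ref{lem:desc} gives $S(x_N)\le\|v_{N-1}'\|+W_{N-1}$. By \eqref{eq:hazard}, \eqref{eq:AZ} and $w\le\delta^2/2$,
\[
\E W_{N-1}^2\le\frac{\delta^2}B\big(Z+L^2\eta^2A\big)
\le\Big(\frac9{16}+\frac1{192}\Big)\eps^4\delta^2\le\eps^4\delta^2 .
\]
Hence $\Prob(W_{N-1}>\eps\delta)\le\eps^2\le\eps/2$. Together with \eqref{eq:main}, this proves part 1.
\end{proof}

\begin{proof}
\textbf{Theorem~\ref{thm:lower} (Lower Bounds):}
We build a periodic function for which a constant vector is a valid oracle. The construction is a two-level laminate, a standard tool in the calculus of variations \citep{Mul99}. It uses two coordinates, and all functions are constant in the others.

\emph{Step 1: three extremal gradients.}
Choose $C'\in(\max\{C,1\},2)$ with $p:=p(C')>p(C)-\eps$. Note that $0<p<1$. By \eqref{eq:P1} and \eqref{eq:P2}, the polynomial $P_{C'}$ vanishes at
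\[
b=\begin{cases}
\big(1+\sqrt{1-(C')^{-2}}\big)^{-1},&C'\le\sqrt2,\\
2-C',&C'>\sqrt2,
\end{cases}
\]
and $0<b<1$. Put $a=1-b$ and $t=b(1-p)/p$. In the first case $t=C'\sqrt{(C')^2-1}\le C'$, and in the second $t=C'$. Let $\nu=\sqrt{(C')^2-t^2}$.

Since $t+b=b/p$, the equation $P_{C'}(b)=0$ reads $(C')^2-b^2=2a(t+b)$. Therefore
\[
\|(t,\pm\nu)-(a,0)\|^2=(C')^2-2at+a^2=(a+b)^2=1 .
\]
So $(t,\nu)$, $(t,-\nu)$ and $(-b,0)$ all lie in the closed unit disc $\mathcal K$ centered at $(a,0)$. The first two have norm $C'$.

\emph{Step 2: a periodic function with these gradients.}
Because $pt=(1-p)b$, there is a continuous $1$-periodic function $\psi$ with slope $t$ on $(0,p)$ and slope $-b$ on $(p,1)$. Choose a closed interval $J\subset(0,p)$ of length greater than $\max\{0,p(C)-\eps\}$. Let $\chi:\R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ on $J$ and to $0$ on $[p,1]$. Let $\omega(y)=\dist(y,\mathbb Z)$, and fix $\kappa\in(0,1)$ with $(1-\kappa)C'>C$. For an integer $j\ge1$, define
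\[
F(x,y)=(1-\kappa)\Big[\psi(x)+\frac\nu j\,\chi(x)\,\omega(jy)\Big].
\]
This function is Lipschitz and $\mathbb Z^2$-periodic. Almost everywhere,
\[
\nabla F=(1-\kappa)\big(\psi'(x),\,\nu\chi(x)\omega'(jy)\big)
+(1-\kappa)\big(\nu\chi'(x)\omega(jy)/j,\,0\big).
\]
The vector $(\psi',\nu\chi\omega')$ equals $(-b,0)$ or lies between $(t,-\nu)$ and $(t,\nu)$, so it belongs to $\mathcal K$. The first term is thus within $(1-\kappa)+\kappa a=1-\kappa b$ of $(a,0)$. Fix $j$ so large that the second term has norm at most $\kappa b$. Then $\nabla F\in\mathcal K$ almost everywhere. Moreover, $\|\nabla F\|=(1-\kappa)C'>C$ almost everywhere on $J\times\R$.

Convolve $F$ with product Fej\'er kernels. The results are trigonometric polynomials. Their gradients lie in $\mathcal K$ everywhere, because $\mathcal K$ is closed and convex and the kernels are probability densities. These gradients converge to $\nabla F$ in $L^1([0,1]^2)$, hence in measure. So one such polynomial $\tilde F$ satisfies
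\[
q:=\big|\{x\in[0,1]^2:\|\nabla\tilde F(x)\|>C\}\big|>\max\{0,p(C)-\eps\}.
\]

\emph{Step 3: indistinguishable translates.}
For $z\in[0,1]^2$, let $f_z(x)=\delta\ell\,\tilde F(x/\ell-z)$, with $\ell$ so large that $f_z$ is $L$-smooth. The constant answer $(a\delta,0)$ is a noiseless oracle with mismatch at most $\delta$ for every $f_z$. All these instances share the same upper bounds on $F_0$ and $\Gamma$. The law of $(\hat x_n)$ therefore does not depend on $z$. By periodicity and Fubini's theorem,
\[
\int_{[0,1]^2}\Prob\big(\|\nabla f_z(\hat x_n)\|>C\delta\big)\,dz=q\qquad\text{for every }n .
\]
This proves part 1 at a prescribed $n$. The reverse Fatou lemma gives the statement about the upper limit.

Let $\U_z$ be the set $\U(C\delta)$ of $f_z$. It is closed, periodic and nonempty, and its complement is nonempty because $q>0$. So $\dist(x,\U_z)$ is uniformly bounded, and its integral over $z$ is a positive constant independent of $x$. Fubini's theorem and the reverse Fatou lemma now prove part 2.

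\emph{Step 4: the endpoint.}
Here only the first coordinate is used. For $z\in\R$ and $\ell$ large, consider the $L$-smooth functions and the oracle
\[
f_z(x)=\delta\ell\Big(\arctan\frac x\ell+2\arctan\frac{x-z}\ell\Big),\qquad
g(x)=\delta+\frac\delta{1+x^2/\ell^2}.
\]
Then $|g-f_z'|\le\delta$ everywhere, and $f_z'(z)>2\delta$. Again $F_0$ and $\Gamma$ are bounded uniformly in $z$, and the law of the outputs does not depend on $z$. If the outputs fail to converge with positive probability, we are done. Otherwise choose $z$ in the support of the law of their limit. With positive probability the limit lies in the open neighborhood $\{f_z'>2\delta\}$ of $z$. This proves part 3.

\emph{Coercive version.}
In Step 3, fix $n$ and a corresponding $z$. Choose $\Lambda\ge\|x_0\|$ so that, with probability at least $1-\eps$, the output $\hat x_n$ and all earlier queries have norm at most $\Lambda$. Add $\frac L2(\|x\|-\Lambda)_+^2$ to $f_z$, and add its gradient to the oracle. On that event the run and the residual are unchanged. The new instance is coercive and $2L$-smooth, does not increase $F_0$ or $\Gamma$, and has failure probability at least $p(C)-2\eps$. Starting the construction with $L/2$ and $\eps/2$ restores the constants.
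\end{proof}

\begin{proof}
\textbf{Corollary~\ref{cor:minimax} (Exact Minimax Law):}
The lower bound is Theorem~\ref{thm:lower} for $C<2$, and is trivial otherwise. For the upper bound, let $\hat x_n$ be the output of a fresh run of Stopped Q-MINO from $x_0$. Tune this run as in Theorem~\ref{thm:stop} with $L=\sigma=n$, $D=n+\delta^2$ and $\eps_n=2^{-n}$. Every run has valid stopping probabilities bounded away from zero, so it terminates almost surely.

On a fixed instance, the hypotheses of Theorem~\ref{thm:stop} hold for all large $n$. For $C>1$ and large $n$, it follows that
\[
\Prob(S(\hat x_n)>C\delta)\le p(C-2\eps_n)+6\eps_n\longrightarrow p(C).
\]
For $C\le1$ there is nothing to prove. Finally, $\Prob(S(\hat x_n)>(2+2\eps_n)\delta)\le6\eps_n$ for large $n$, and the Borel--Cantelli lemma gives the almost sure bound.
\end{proof}

\begin{proof}
\textbf{Proposition~\ref{prop:counter} (Three Obstructions):}

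\emph{Part 1.}
Take an integer $n>2C+1$ and the Fej\'er kernel $K_n(x)=\sum_{|j|<n}(1-|j|/n)\cos(2\pi jx)$. It has mean one, and $0\le K_n\le K_n(0)=n$. Hence
\[
f'(x)=\tfrac\delta2\big(K_n(x/\ell)-1\big)
\]
defines a trigonometric polynomial $f$, which is $L/2$-smooth for large $\ell$. The oracle $g=f'+\delta$ takes values in $[\delta/2,(n+1)\delta/2]$. By induction, all $\bar g_k$ and $d_k$ lie in $[(1-\beta_0)\delta/2,(n+1)\delta/2]$. So $x_k\to-\infty$ with increments tending to zero, and $\liminf_k\dist(x_k,\ell\mathbb Z)=0$. On $\ell\mathbb Z$ we have $f'=(n-1)\delta/2>C\delta$. This lattice is therefore at positive distance from the closed periodic set $\U(C\delta)$, which proves part 1.

\emph{Part 2.}
Let $Q$ be constant on $[x_0-H,x_0+H]$. Choose $\mu$ with $\mu-\sigma>\rho(\mu+\sigma)$, and put $\kappa=\mu/H$. Take
\[
f(x)=\mu x,\qquad r(x)=\tfrac\kappa2(x-x_0)^2-\mu x,\qquad \hat g_k=\mu+\xi_k,
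\]
with $\xi_k$ independent and uniform on $\{-\sigma,\sigma\}$. The derivative $X_k=\Phi'(x_k)=\kappa(x_k-x_0)$ obeys
\begin{equation}\label{eq:X}
X_{k+1}=\frac{X_k+\kappa\eta_k(\mu-d_k)}{1+\kappa\eta_k}.
\end{equation}
Also $0<(1-\beta^{j+1})(\mu-\sigma)\le\bar g_j\le\mu+\sigma<2\mu$. It follows that $|\mu-d_k|\le\mu$ and $|X_k|\le\mu$. So $|x_k-x_0|\le H$, and the drift penalty in \eqref{eq:sub} vanishes.

For large $k$, the choice of $\mu$ makes every vertex of the simplex satisfy the alignment constraint. All $\bar g_j$ are positive, so each linear minimization puts its weight on the smallest of them. The first Frank--Wolfe step has size one, and hence $d_k=\min_{j\in\mathcal I_k}\bar g_j$. Now $\E\bar g_j\le\mu$, and
\[
\E|\bar g_k-\bar g_{k-1}|=(1-\beta)\,\E|\xi_k+\mu-\bar g_{k-1}|\ge(1-\beta)\sigma .
\]
Thus $\E d_k\le\E\min\{\bar g_k,\bar g_{k-1}\}\le\mu-(1-\beta)\sigma/2$ for large $k$. Take expectations in \eqref{eq:X} and use $\prod_k(1+\kappa\eta_k)=\infty$. This gives $\liminf_k\E X_k\ge(1-\beta)\sigma/2$, and $S(x_k)=|X_k|$.

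\emph{Part 3.}
Suppose the method satisfies \eqref{eq:claim} on all such instances, and run it on the instance of part 1. Its increments tend to zero. If its iterates were unbounded below, they would come arbitrarily close to $\ell\mathbb Z$ at arbitrarily late times, contradicting \eqref{eq:claim}. So $x_k\ge-\Lambda$ for some $\Lambda$ and all $k$. Define $\tilde f$ by
\[
\tilde f'(x)=g(x)-\tfrac L2(-\Lambda-1-x)_+ .
\]
It is $L$-smooth and coercive. Its exact derivative is a valid oracle for every mismatch bound $\delta'>0$, and produces the same iterates. But $\tilde f'\ge\delta/2$ on $[-\Lambda-1,\infty)$. For $\delta'<\delta/(2C)$, every iterate is therefore at distance at least one from $\U(C\delta')$, a contradiction.
\end{proof}

\end{document}
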